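# Decayed MCMC Filtering: A Short Proof of Bounded Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Decayed MCMC estimates the current state of a partially observable Markov process by Gibbs sampling on trajectories, with most updates spent on the recent past. Marthi, Pasula, Russell and Peres proved that, with an inverse polynomial decay, the number of steps needed for a given accuracy is bounded independently of the length of the observation sequence. Their proof combines a uniform logarithmic Sobolev inequality for spin systems with a percolation estimate and three couplings. This paper gives a short proof that needs only Pinsker's inequality and elementary coupling. It rests on the observation that $L$ steps of the sampler visit only $o(L)$ distinct variables. The same proof covers every positive summable decay function.

## 1 Introduction

Consider a Markov process with hidden state $X_t$ and observation $Y_t$, taking values in finite sets $\mathcal X$ and $\mathcal Y$. Given evidence $y_{1:T}$, a filter must compute the *belief state* $P(X_T|y_{1:T})$. The *decayed MCMC* algorithm of Marthi *et al.* [2002] approximates it by repeatedly choosing a timeslice $t$, with a bias towards $T$, and resampling $X_t$ given its neighbours. Their main result (Theorem 6) says that for each $\epsilon>0$ there is a number of steps $S$ that brings the distribution of $X_T$ within $\epsilon$ of the belief state. The same $S$ serves for every $T$, every evidence sequence and every starting trajectory.

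We give a simpler proof of this theorem. A Gibbs update can change a distribution appreciably only by lowering its free energy, and each variable visited supplies only a bounded amount of free energy. Decayed MCMC keeps returning to the same variables, so most of its updates must change almost nothing. A distribution that is almost unchanged by updates near $T$ has almost the right marginal at $T$.

Section 2 reviews earlier methods, and Section 3 specifies the algorithm. Section 4 contains the whole proof. Section 5 examines the hypotheses and constants, and Section 6 concludes.

## 2 Methods for proving convergence

The only earlier proof of the theorem that we know is the original one. It introduces a second sampler confined to a window, and bounds the mixing time of that sampler using a logarithmic Sobolev inequality that is uniform in the window size [Martinelli, 1999; Diaconis and Saloff-Coste, 1996]. It then shows that the window mixes before a disagreement can percolate across it. Most of the difficulty lies in the imported inequality. We use no logarithmic Sobolev or spectral gap bound, and no percolation estimate.

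Our approach descends from the free energy method of Holley [1971]. Holley and Stroock [1977] used it to show that stationary measures of stochastic Ising models in one and two dimensions are Gibbs measures. Mountford [1995] and Ramírez and Varadhan [1996] showed that limit points of one-dimensional particle systems are stationary. Our argument is a finite counterpart of these two steps. Those results concern a single infinite system, and we do not invoke them.

The closest finite arguments are those of Yu [2008] and Liu *et al.* [2024]. Yu proves convergence of the two-block Gibbs sampler from the entropy identity for a Gibbs update, together with Pinsker's inequality. Liu *et al.* show that a reversible chain is *locally stationary* at a typical time, and draw conclusions from this without proving mixing. Their general bound involves $\log(1/\min_x\pi(x))$, where $\pi$ is the target distribution, and here this grows with $T$. We adapt these ideas in two ways. We charge only for the variables actually visited, and we apply the resulting estimate twice to pass from a typical time to a fixed one.

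## 3 Decayed MCMC

### 3.1 The sampler

Write $A(a,b)$ for the transition model and $O(a,y)$ for the sensor model. The sampler runs on $\Omega=\mathcal X^T$, and its target is the posterior

$$\pi(x)\ \propto\ P(x_1)\prod_{t=2}^T A(x_{t-1},x_t)\prod_{t=1}^T O(x_t,y_t),$$

where $P(x_1)=\sum_{x_0}P(x_0)A(x_0,x_1)$. We call the terms of this product *factors*. Each variable occurs in at most three factors. Each factor is either zero or lies in $[p,1]$, for some $p>0$ that depends only on the model.

The Gibbs update $K_t$ redraws $x_t$ with probability proportional to the product of the factors containing it. Decayed MCMC with decay function $g$ has transition matrix $K=\sum_{t=1}^T g(t)K_t$.

### 3.2 The decay function

Fix positive numbers $\gamma_1,\gamma_2,\ldots$ with sum 1, and let $g$ be the distribution on $[1\ldots T]$ with $g(t)\propto\gamma_{T-t+1}$. We call this a *summable decay*. The inverse polynomial decay of Marthi *et al.* is the case $\gamma_k\propto k^{-(1+\delta)}$ with $\delta>0$. For every $T$,

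$$\gamma_k\ \le\ g(T-k+1)\ \le\ \gamma_k/\gamma_1\qquad(1\le k\le T).\tag{1}$$

## 4 A mixing time bound

### 4.1 Notation

We treat distributions as row vectors and write $\|\mu-\nu\|=\frac12\sum_x|\mu(x)-\nu(x)|$. This distance is convex, and applying a transition matrix or taking a marginal cannot increase it. An *optimal coupling* of $\mu$ and $\nu$ is one whose two variables differ with probability $\|\mu-\nu\|$. One always exists, and no coupling does better. *Pinsker's inequality* [Cover and Thomas, 2006] states that, with natural logarithms,

$$\sum_x\mu(x)\log\frac{\mu(x)}{\nu(x)}\ \ge\ 2\|\mu-\nu\|^2 .$$

Let $q(z|a,b,y)\propto A(a,z)O(z,y)A(z,b)$ be the distribution of a state given its two neighbours and its observation. Following Marthi *et al.*, we take $q$ to be defined for all $a,b,y$, and define the *mixing parameter*

$$\eta=\max_{a,b,a',b',y}\|q(\cdot|a,b,y)-q(\cdot|a',b',y)\| .$$

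We assume $\eta<1$. The original statement leaves this implicit, and Section 5 shows that it cannot be omitted. It holds whenever $A$ and $O$ are positive. We also allow zero entries, and starting trajectories of probability zero.

Since $q$ is always defined, $\sum_zA(a,z)O(z,y)>0$ for all $a,y$, so any evidence has positive probability given any preceding state. The distribution from which $K_t$ draws is a mixture of the $q(\cdot|a,b,y_t)$, and so is $P(X_t|x_{t-1},y_{t:T})$. To see this, condition on both neighbours of $X_t$, including $X_0$ or $X_{T+1}$ at the ends. By convexity, *any two such mixtures for the same $t$ are within $\eta$ of each other.*

Finally, $\mathcal M(\mu)$ is the marginal of $\mu$ on the last timeslice, and

$$D(\mu)=\sum_{t=1}^T g(t)\,\|\mu-\mu K_t\|$$

is the average distance that one update moves $\mu$.

### 4.2 Free energy

We first show that a sequence of updates can move a distribution only a little, in the mean square, unless it keeps visiting new variables.

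**Lemma 1** *Let $\nu_0$ be a point mass on $\Omega$, and let $\nu_s=\nu_{s-1}K_{t_s}$ for $1\le s\le L$. If $t_1,\ldots,t_L$ take $N$ distinct values, then*

$$\sum_{s=1}^L\|\nu_{s-1}-\nu_s\|^2\le CN,\qquad\text{where } C=1+\tfrac12\log(|\mathcal X|/p^3).$$

**Proof:** Let $w_s(x)$ be the product of the factors containing at least one of $x_{t_1},\ldots,x_{t_s}$. An update makes the factors it touches positive and leaves the rest alone, so $w_s>0$ on the support of $\nu_s$. Define the free energy

$$F_s=\sum_x\nu_s(x)\log\frac{\nu_s(x)}{w_s(x)},$$

which is the mean of $-\log w_s$ minus the entropy of $\nu_s$. We have $F_0=0$. Also $F_L\ge-N\log|\mathcal X|$, because $w_L\le1$ and $\nu_L$ is supported on at most $|\mathcal X|^N$ trajectories.

Consider step $s$, and put $t=t_s$. Note that $\nu_{s-1}$ and $\nu_s$ have the same marginal on the variables other than $x_t$.

Suppose this is the first visit to $t$. Then $x_t$ is constant under $\nu_{s-1}$, so the entropy does not decrease. The mean of $-\log w$ changes only through the factors containing $x_t$, of which there are at most three. Hence $F_s-F_{s-1}\le3\log(1/p)$.

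Suppose instead that it is a repeat visit. Then $w_s=w_{s-1}$, and this product includes every factor containing $x_t$. By the definition of $K_t$, we have $\nu_s=hw_s$ for a function $h$ that does not depend on $x_t$. So $F_s$ is the mean of $\log h$ under $\nu_s$, and therefore also under $\nu_{s-1}$. By Pinsker's inequality,

$$F_{s-1}-F_s=\sum_x\nu_{s-1}(x)\log\frac{\nu_{s-1}(x)}{\nu_s(x)}\ \ge\ 2\|\nu_{s-1}-\nu_s\|^2 .$$

The total decrease of $F$ over repeat visits is at most $N\log|\mathcal X|+3N\log(1/p)$, so these visits contribute at most $(C-1)N$ to the sum. Each of the $N$ first visits contributes at most 1. ■

Now define

$$\rho(L)=\Big(C\sum_{k=1}^\infty\min\{1/L,\ \gamma_k/\gamma_1\}\Big)^{1/2}.$$

This does not depend on $T$ or the evidence, and $\rho(L)\to0$ as $L\to\infty$ by dominated convergence.

**Corollary 1** *For every distribution $\mu$ on $\Omega$ and every $L\ge1$, there is an $s$ with $0\le s<L$ and $D(\mu K^s)\le\rho(L)$.*

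**Proof:** In Lemma 1, draw the starting point from $\mu$ and each $t_s$ from $g$, all independently. Timeslice $t$ is visited with probability at most $\min\{1,Lg(t)\}$, so (1) gives $C\,E(N)\le L\rho(L)^2$. Hence $E\|\nu_s-\nu_{s+1}\|^2\le\rho(L)^2$ for some $s<L$. Now $E(\nu_s)=\mu K^s$, and $t_{s+1}$ is independent of $\nu_s$. By convexity,

$$D(\mu K^s)\ \le\ E\,D(\nu_s)\ =\ E\|\nu_s-\nu_{s+1}\|\ \le\ \rho(L).\qquad■$$

### 4.3 Sweeping a window

Next we show that a small value of $D(\mu)$ forces a small marginal error. The argument is Doeblin's classical coupling, applied to the last $W$ timeslices. A constant that grows rapidly with $W$ will do no harm.

**Lemma 2** *For every distribution $\mu$ on $\Omega$ and every $W\ge1$,*

$$\|\mathcal M(\mu)-\mathcal M(\pi)\|\le\eta^W+B_W D(\mu),\qquad\text{where } B_W=\frac{1}{(1-\eta)^W\min_{k\le W}\gamma_k}.$$

**Proof:** Let $u=\max\{T-W,0\}$, and let $\bar\mu$ be the result of resampling the whole window at once:

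$$\bar\mu(x)=\mu(x_{1:u})\,P(x_{u+1:T}|x_u,y_{u+1:T}).$$

If $u=0$, this means $\bar\mu=\pi$. Otherwise, $X_u,\ldots,X_T$ is a Markov chain under both $\bar\mu$ and $\pi$, with the same transitions $P(X_t|x_{t-1},y_{t:T})$. Couple these transitions optimally. At each of the $W$ steps the two chains meet with probability at least $1-\eta$, and then they stay together. In either case,

$$\|\mathcal M(\bar\mu)-\mathcal M(\pi)\|\le\eta^W.\tag{2}$$

Let $Q=K_{u+1}\cdots K_T$ be one sweep of the window. Given $x_{1:u}$, the distribution $\bar\mu$ is proportional to the product of the factors containing a window variable, so $\bar\mu Q=\bar\mu$.

Since $\mu$ and $\bar\mu$ have the same marginal on $x_{1:u}$, they have an optimal coupling that always agrees there: draw $x_{1:u}$ once, and couple the two conditional distributions optimally. Apply the sweep to both trajectories, coupling each update optimally. Equal trajectories stay equal. Unequal ones become equal if all their new values agree, which has probability at least $(1-\eta)^W$. Thus

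$$\|\mu Q-\bar\mu\|\le\big(1-(1-\eta)^W\big)\|\mu-\bar\mu\| .$$

By the triangle inequality and the identity $\mu-\mu Q=\sum_{t>u}(\mu-\mu K_t)K_{t+1}\cdots K_T$,

$$(1-\eta)^W\|\mu-\bar\mu\|\ \le\ \|\mu-\mu Q\|\ \le\ \sum_{t>u}\|\mu-\mu K_t\| .$$

By (1), this gives $\|\mu-\bar\mu\|\le B_WD(\mu)$. Together with (2), this proves the lemma. ■

### 4.4 Combining the estimates

Corollary 1 and Lemma 2 show that every sufficiently long run contains a step at which the marginal error is small. A second use of Corollary 1 shows that the distribution eventually changes so slowly that the error is small at every step.

**Theorem 1** *Fix a model with mixing parameter $\eta<1$, a summable decay, and $\epsilon>0$. There exists $S$ such that, for all $T$, all evidence sequences $y_{1:T}$, all starting distributions $\mu$ on $\Omega$, and all $s\ge S$,*

$$\|\mathcal M(\mu K^s)-P(X_T|y_{1:T})\|<\epsilon .$$

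**Proof:** Choose $W$, then $L$, then $S$, so that each of $\eta^W$, $B_W\rho(L)$ and $L\rho(S)$ is less than $\epsilon/3$. These choices do not involve $T$, the evidence or $\mu$.

Write $\mu_r=\mu K^r$. The distance $\|\mu_r-\mu_{r+1}\|$ is at most $D(\mu_r)$, so by Corollary 1 it is at most $\rho(S)$ for some $r<S$. Applying $K$ cannot increase it, so it is at most $\rho(S)$ for every $r\ge S$.

Let $s\ge S$. Corollary 1, applied to $\mu_s$, gives $j<L$ with $D(\mu_{s+j})\le\rho(L)$. By Lemma 2,

$$\begin{aligned}\|\mathcal M(\mu_s)-\mathcal M(\pi)\|&\le\|\mu_s-\mu_{s+j}\|+\|\mathcal M(\mu_{s+j})-\mathcal M(\pi)\|\\&\le L\rho(S)+\eta^W+B_W\rho(L)\ <\ \epsilon.\qquad■\end{aligned}$$

Taking $\gamma_k\propto k^{-(1+\delta)}$ gives Theorem 6 of Marthi *et al.* [2002] for every $\delta>0$.

## 5 Hypotheses and constants

Ergodicity of the hidden process cannot replace the condition $\eta<1$. Let $X_t=(U_{t-1},U_t)$, where the $U_t$ are independent fair bits, and let the observations be constant. This process is ergodic, and every $q(\cdot|a,b,y)$ is defined, but $\eta=1$. Start the sampler from a consistent trajectory with $T\ge2$. The bit $U_{T-1}$ is recorded in both $X_{T-1}$ and $X_T$, so no single update can change it, and the marginal error never falls below $1/2$. The original proof excludes such models through its appeal to Martinelli's bound, which concerns bounded interactions.

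Summability is also necessary. If the weights $\gamma_k$ had an infinite sum, then $g(T)$ would tend to 0 as $T\to\infty$. In any fixed number of steps, $X_T$ would keep its starting value with probability tending to 1. The theorem would then fail whenever $|\mathcal X|\ge2$ and $\epsilon<1/2$.

Our $S$ depends on the model only through $\eta$, $|\mathcal X|$ and $p$. (The original proof likewise uses a model-dependent lower bound on posterior probabilities.) For the inverse polynomial decay, comparison with an integral gives

$$\rho(L)^2\le C(1+1/\delta)\,L^{-\delta/(1+\delta)} .$$

We may take $W=O(\log(1/\epsilon))$, so $S$ is polynomial in $1/\epsilon$, with a degree that depends on $\eta$ and $\delta$. The original theorem asserts no rate in $\epsilon$, although tracking the constants in the logarithmic Sobolev argument would give a better one than ours.

## 6 Conclusions

We have derived the bounded mixing time of decayed MCMC from one telescoping sum and a Doeblin coupling. The proof uses only the positivity and summability of the decay function, so it also covers exponential decay, which Marthi *et al.* studied experimentally. It would be interesting to obtain a sharp dependence on $\epsilon$ by equally elementary means.

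## References

[Cover and Thomas, 2006] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[Diaconis and Saloff-Coste, 1996] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6:695–750, 1996.

[Holley, 1971] R. Holley. Free energy in a Markovian model of a lattice spin system. *Communications in Mathematical Physics*, 23:87–99, 1971.

[Holley and Stroock, 1977] R. A. Holley and D. W. Stroock. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Communications in Mathematical Physics*, 55:37–45, 1977.

[Liu *et al.*, 2024] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

[Marthi *et al.*, 2002] B. Marthi, H. Pasula, S. Russell and Y. Peres. Decayed MCMC filtering. In *Proceedings of UAI*, 2002. arXiv:1301.0584.

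[Martinelli, 1999] F. Martinelli. Lectures on Glauber dynamics for discrete spin models. In *Lecture Notes in Mathematics* 1717. Springer, 1999.

[Mountford, 1995] T. S. Mountford. A coupling of infinite particle systems. *Journal of Mathematics of Kyoto University*, 35:43–52, 1995.

[Ramírez and Varadhan, 1996] A. F. Ramírez and S. R. S. Varadhan. Relative entropy and mixing properties of interacting particle systems. *Journal of Mathematics of Kyoto University*, 36:869–875, 1996.

[Yu, 2008] Y. Yu. A bit of information theory, and the data augmentation algorithm converges. arXiv:0811.0174, 2008.
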